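# Widely Linear Matched Filter under Unknown Impropriety: The Guaranteed Gain and the Templates that Maximize It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In proper noise, the widely linear matched filter (WLMF) doubles the signal-to-noise ratio (SNR) of the strictly linear matched filter (SLMF), whereas improper noise can make the advantage arbitrarily small. We ask how much of it can be guaranteed when the noise is stationary, with a known power spectrum and an arbitrary complementary spectrum, and which templates secure the most. An exact variational formula for the guaranteed SNR ratio is derived. In white noise, no gain is guaranteed precisely when the template is the convolution of a real and a symmetric sequence. By contrast, the best template with $m+1$ taps falls short of the factor two by $(c+o(1))\sqrt m\,e^{-4Gm/\pi}$, where $G$ is Catalan's constant and $c$ is an explicit functional of the power spectrum. Every template within a constant factor of this shortfall is asymptotically a Gabor atom, of an explicit width, at a quarter of the sampling rate. Finally, for the multidimensional kernels of complex-valued convolutional neural networks (CNNs), separable kernels are shown to be asymptotically optimal in white noise, including the leading constant.

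## I. Introduction

Matched filtering has been proposed as a first principle for interpreting CNNs [1]. Wang *et al.* [2] carried this view into the complex domain by means of widely linear processing [3]. They attribute the advantage of widely linear convolution to the SNR gain of the WLMF. This gain depends on the impropriety of the noise, which the designer of a kernel seldom knows. It is therefore natural to ask what part of it is due to the template alone.

The setting is as follows. A nonzero template $\mathbf x\in\mathbb C^L$ is observed as $\mathbf r=\mathbf x+\mathbf v$, where $\mathbf v=[v(n),\dots,v(n-L+1)]^T$ is zero-mean noise with positive definite covariance matrix $\mathbf R$. The two weight vectors of the WLMF are mutually conjugate [2, Remark 1], so its output is $2\Re\{\mathbf f^H\mathbf r\}$. With the convention $0/0=0$, the two filters attain

$$
\mathrm{SNR}_{\rm SL}=\mathbf x^H\mathbf R^{-1}\mathbf x,\qquad
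\mathrm{SNR}_{\rm WL}=\sup_{\mathbf f}\frac{(\Re\{\mathbf f^H\mathbf x\})^2}{E[(\Re\{\mathbf f^H\mathbf v\})^2]}. \tag{1}
$$

The ratio $\mathrm{SNR}_{\rm WL}/\mathrm{SNR}_{\rm SL}$ equals two in proper noise [2], [4]. It exceeds one whenever the augmented covariance matrix is nonsingular [2, Theorem 1]. The lower bound in [2, Theorem 2] is obtained by minimizing an approximation of the gain over the degrees of impropriety in a fixed basis.

Minimizing over *all* noises with covariance $\mathbf R$ leaves no gain. Indeed, take a unitary $\mathbf U$ for which $\mathbf U^H\mathbf R^{-1/2}\mathbf x$ is real, and let $\mathbf v=\mathbf R^{1/2}\mathbf U\mathbf u$, with $\mathbf u$ real and of identity covariance. The two SNRs in (1) then coincide. This noise, however, is tailored to one position of the window. A convolution slides the window, so we require the noise to be stationary, and define the *guaranteed ratio*

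$$
\Gamma(\mathbf x)\triangleq\inf\frac{\mathrm{SNR}_{\rm WL}}{\mathrm{SNR}_{\rm SL}},
$$

where the infimum is over all second-order stationary noises with a given power spectrum.

Minimax matched filtering and the associated signal selection are classical [5], [6]. Robust widely linear beamforming [7] and best and worst improper spatial signatures [8] have also been studied. To our knowledge, $\Gamma$ has not been considered. We first express it as an optimization over a single filter. We then find the sharp asymptotics of its maximum, which in white noise read

$$
2-\max_{\mathbf x}\Gamma(\mathbf x)\sim c\,\sqrt{L-1}\;\lambda^{-(L-1)},\qquad \lambda\triangleq e^{4G/\pi}\approx3.2099,\quad c\approx4.58,
$$

where $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$. We also determine the limiting shape of the maximizers and treat kernels in any dimension.

The closest mathematical work is Boyd's inequality on the unit circle, $\|p\|_\infty\|q\|_\infty\le\lambda^{\deg(pq)/2}\|pq\|_\infty$, whose base is optimal [9], [10]. Pritsker [11] surveys its relatives and extends them to general compact sets. The base $\lambda$, and the potential-theoretic idea of Lemma 1 below, come from this literature. Comparing norms in Boyd's inequality loses a power of the degree. Here we obtain the correct power and the leading constant, together with a weighted version, the shape of near-extremizers and a multivariate version.

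Section II derives the guaranteed ratio and Section III maximizes it. Section IV gives numerical examples, Section V treats convolutional kernels, and Section VI concludes.

## II. Guaranteed Gain of the WLMF

Put $m=L-1$. With a vector $\mathbf f=[f_0,\dots,f_m]^T$ we associate the polynomial $F(z)=\sum_kf_kz^k$, and likewise $X$ with $\mathbf x$. For a $2\pi$-periodic function $h$, write

$$
\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega,\qquad \check h(\omega)=h(-\omega).
$$

Inside these brackets, polynomials are evaluated at $z=e^{j\omega}$. The polynomial $F^\#$ has the conjugate coefficients of $F$, so $|F^\#|=|\check F|$ on the circle.

The power spectrum $S$ and the complementary spectrum $P$ are defined by

$$
E[v(n+k)v^*(n)]=\langle Se^{jk\omega}\rangle,\qquad E[v(n+k)v(n)]=\langle Pe^{jk\omega}\rangle.
$$

Throughout, $S$ is continuous and positive. A function $P$ is the complementary spectrum of a stationary process with power spectrum $S$ if and only if, almost everywhere [12],

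$$
P=\check P,\qquad |P|\le W\triangleq(S\check S)^{1/2}. \tag{2}
$$

No assumption is made on the distribution of the noise. Define

$$
A(\mathbf f)=\langle S|F|^2\rangle=\mathbf f^H\mathbf R\mathbf f,\qquad B(\mathbf f)=\langle W|F\check F|\rangle,\qquad \beta_L=\min_{\mathbf f\ne\mathbf 0}\frac{B(\mathbf f)}{A(\mathbf f)}.
$$

With $a=\sqrt S\,|F|$, we have $A\pm B=\frac12\langle(a\pm\check a)^2\rangle$. Since a nonzero polynomial has finitely many zeros, $0<\beta_L\le1$.

*Theorem 1:* For every template,

$$
\Gamma(\mathbf x)\,\mathrm{SNR}_{\rm SL}=\max_{\mathbf f\ne\mathbf 0}\frac{2|\mathbf f^H\mathbf x|^2}{A(\mathbf f)+B(\mathbf f)}. \tag{3}
$$

A maximizer with $\mathbf f^H\mathbf x>0$, called a *minimax filter*, delivers at least this SNR for every $P$ in (2). Moreover,

$$
\max_{\mathbf x}\Gamma(\mathbf x)=\frac2{1+\beta_L}, \tag{4}
$$

and the maximizing templates are the vectors $\mathbf R\mathbf f$ for which $\mathbf f$ minimizes $B/A$.

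*Proof:* Let

$$
N_P(\mathbf f)=2E[(\Re\{\mathbf f^H\mathbf v\})^2]=A(\mathbf f)+\Re\langle PF^*\check F^*\rangle.
$$

Its maximum over (2) is $A+B$, attained at the even function $P=WF\check F/|F\check F|$. Optimizing the scale of $\mathbf f$ shows that

$$
\mathrm{SNR}_{\rm WL}=\sup_{\mathbf f}\big[4\Re\{\mathbf f^H\mathbf x\}-2N_P(\mathbf f)\big].
$$

The bracket is continuous and concave in $\mathbf f$. It is affine and weak-* continuous in $P$, and the set (2) is convex and weak-* compact in $L^\infty$. Sion's minimax theorem [13] therefore gives

$$
\min_P\mathrm{SNR}_{\rm WL}=\sup_{\mathbf f}\big[4\Re\{\mathbf f^H\mathbf x\}-2A(\mathbf f)-2B(\mathbf f)\big].
$$

Optimizing scale and phase yields (3). The claim about minimax filters follows from $N_P\le A+B$. Finally, $|\mathbf f^H\mathbf x|^2\le A(\mathbf f)\,\mathrm{SNR}_{\rm SL}$, with equality if and only if $\mathbf x$ is proportional to $\mathbf R\mathbf f$. This proves (4) and its equality case. ∎

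*Remark 1:* The least favourable noise may have a singular augmented covariance matrix. Excluding such noise does not change the infimum. Indeed, for $0\le\rho<1$ the spectrum $\rho P$ gives a nonsingular matrix, and convexity yields $\mathrm{SNR}_{\rm WL}(\rho P)\le\rho\,\mathrm{SNR}_{\rm WL}(P)+2(1-\rho)\mathrm{SNR}_{\rm SL}$.

We next bound (3) from above. Let $Y\in L^2$ have Fourier coefficients $x_0,\dots,x_m$ at the indices $0,\dots,m$, and put $b=|Y|/\sqrt S$. Then

$$
|\mathbf f^H\mathbf x|=|\langle F^*Y\rangle|\le\tfrac12\langle ab+\check a\check b\rangle\le\tfrac12\langle(a+\check a)\max(b,\check b)\rangle,
$$

and the Cauchy–Schwarz inequality gives

$$
\Gamma(\mathbf x)\,\mathrm{SNR}_{\rm SL}\le\langle\max(b,\check b)^2\rangle. \tag{5}
$$

*Corollary 1:* We have $\Gamma(\mathbf x)\ge1$, with equality if and only if $S|F|^2$ is even for the SLMF $\mathbf f=\mathbf R^{-1}\mathbf x$. In white noise, equality holds if and only if $X$ is the product of a real polynomial and a polynomial $Z$ whose coefficients are symmetric, that is, $Z(z)=z^{\deg Z}Z(1/z)$.

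*Proof:* Inserting the SLMF in (3) gives $\Gamma\ge2A/(A+B)\ge1$, and equality forces $a=\check a$. Conversely, if $a=\check a$, take $Y=SF$ in (5). Then $b=a$, and the right-hand side is $A=\mathrm{SNR}_{\rm SL}$.

In white noise the condition says that $|X|$ is even, which holds for each of the two kinds of factor. For necessity, let $D$ be the monic greatest common divisor of $X$ and $X^\#$, which is real, and write $X=DZ$. Then $Z$ and $Z^\#$ are coprime, so $Z(1)\ne0$. Evenness of $|Z|$ gives

$$
Z(z)Z^\#(1/z)=Z(1/z)Z^\#(z).
$$

Hence $Z$ divides $z^{\deg Z}Z(1/z)$. The quotient is constant, and equals one at $z=1$. ∎

*Corollary 2:* Let the window be extended without bound on both sides of a fixed template, and put $b=|X|/\sqrt S$. The guaranteed ratio converges to

$$
\Gamma_\infty(\mathbf x)=\frac{\langle\max(b,\check b)^2\rangle}{\langle b^2\rangle}=1+\frac{\langle|b^2-\check b^2|\rangle}{2\langle b^2\rangle}.
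$$

If the noise is white and the template has independent standard circular Gaussian entries, then $\Gamma_\infty(\mathbf x)\to3/2$ in probability as $L\to\infty$.

*Proof:* Index the taps relative to the template. The admissible $F$ then form increasing spaces whose union is dense in $L^2$, where $A$, $B$ and $\langle F^*X\rangle$ are continuous. Thus $\mathrm{SNR}_{\rm SL}\to\langle b^2\rangle$, and (3) converges to the corresponding supremum over $L^2$.

This supremum is at most $\mu=\langle\max(b,\check b)^2\rangle$, by (5). To attain it, take $F=\chi X/S$, where $\chi=1,\frac12,0$ according as $b>\check b$, $b=\check b$, $b<\check b$. Then $\langle F^*X\rangle=A+B=\mu/2$, so the quotient in (3) equals $\mu$.

For the random template, the values of $X/\sqrt L$ at distinct fixed frequencies are standard circular Gaussian variables whose correlations tend to zero. The maximum of two independent unit exponential variables has mean $3/2$. By dominated convergence, the mean of $\langle\max(|X|,|\check X|)^2\rangle/L$ tends to $3/2$ and its variance tends to zero. Finally, $\|\mathbf x\|^2/L\to1$ in probability. ∎

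*Remark 2:* For long filters, $\Gamma_\infty-1$ is thus the total variation distance between the normalized spectral SNR density and its mirror image. The full factor two would require $|X\check X|=0$ almost everywhere, which no finite template achieves.

## III. Performance Analysis of the Best Template

By (4), it remains to evaluate $\beta_L$. We begin with some definitions and four lemmas. Limits refer to $m\to\infty$, and $C,c$ denote positive constants independent of $m$ and of the polynomials involved.

For $z$ in the upper half-plane $\mathbb H$, consider the probability measure $d\tau_z(t)=\Im\{z\}\,dt/(\pi|t-z|^2)$ on $\mathbb R$. Let $\Phi$ be analytic in $\mathbb H$, with

$$
\Re\Phi(z)=\int\log\max(1,|t|)\,d\tau_z(t),\qquad \Im\Phi(j)=\pi/4.
$$

Integration by parts gives

$$
\Phi'(z)=\frac1{j\pi}\int_{|t|>1}\frac{\log|t|}{(t-z)^2}\,dt=\frac1{j\pi z}\log\frac{1+z}{1-z}.
$$

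Since $\Re\Phi(z)\to0$ as $z\to1$, it follows that, for $0<\theta<\pi$,

$$
\Phi(e^{j\theta})=\varphi(\theta)+\frac{j\theta}2,\qquad \varphi(\theta)=\frac1\pi\int_0^\theta\log\cot\frac s2\,ds. \tag{6}
$$

Here $\varphi(\pi/2)=2G/\pi$, $\varphi'(\pi/2)=0$ and $\varphi''(\theta)=-1/(\pi\sin\theta)$. Therefore

$$
0\le\frac12\log\lambda-\frac{u^2}{2\pi}-\varphi\Big(\frac\pi2+u\Big)\le Cu^4,\qquad |u|<\frac\pi2. \tag{7}
$$

*Lemma 1:* Let $p,q$ be nonzero polynomials of degree at most $m$, and put $H=pq$ and $U=pq^\#e^{-2m\Phi}$. For $z\in\mathbb H$,

$$
\log|U(z)|\le\int\log\frac{|H(t)|}{\max(1,|t|)^{2m}}\,d\tau_z(t), \tag{8}
$$

with equality if $pq^\#$ has no zeros in $\mathbb H$. Consequently, $|U|\le(2m+1)\langle|H|\rangle$ in $\mathbb H$, and $|U(z)|\le C\langle|H|\rangle$ for $|z-j|\le1/2$.

*Proof:* For any $\zeta\in\mathbb C$, we have $\log|z-\zeta|\le\int\log|t-\zeta|\,d\tau_z(t)$, with equality if $\zeta\notin\mathbb H$. Sum this over the zeros of $pq^\#$ and use $|pq^\#|=|H|$ on $\mathbb R$ to obtain (8).

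Each coefficient of $H$ has modulus at most $\langle|H|\rangle$, so the fraction in (8) is at most $(2m+1)\langle|H|\rangle$. By the Poisson formula in the disc, applied to $H$ and to $z^{2m}H(1/z)$, it is also at most $\langle|H|\rangle(1+|t|)/\big|1-|t|\big|$. The logarithm of the last factor has a bounded $\tau_z$-integral for $|z-j|\le1/2$. ∎

Define the two *Gabor atoms* $\boldsymbol\psi_\pm\in\mathbb C^L$, with polynomials $\Psi_\pm$, by

$$
(\boldsymbol\psi_\pm)_k=\frac{(\mp j)^k}{\sqrt{2m}}\exp\Big(-\frac{\pi(k-m/2)^2}{2m}\Big),\qquad 0\le k\le m. \tag{9}
$$

Poisson summation gives, uniformly for $|u|\le\pi$,

$$
\Psi_\pm(\pm je^{ju})=e^{jmu/2-mu^2/(2\pi)}+O(e^{-cm}). \tag{10}
$$

In particular, $\|\boldsymbol\psi_\pm\|^2\sim1/(2\sqrt m)$, and this energy concentrates at $\omega=\pm\pi/2$.

*Lemma 2:* For $\mathbf f\ne\mathbf 0$, choose the sign for which $|F(\pm j)|\ge|F(\mp j)|$. Then

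$$
\|\mathbf f-F(\pm j)\boldsymbol\psi_\pm\|^2\le C\lambda^mm^{-3/2}B(\mathbf f), \tag{11}
$$

and, uniformly in $\mathbf f$,

$$
A(\mathbf f)=\frac{S(\pm\pi/2)\,|F(\pm j)|^2}{2\sqrt m}+o(\lambda^mm^{-1/2})\,B(\mathbf f). \tag{12}
$$

*Proof:* Normalize $\langle|F\check F|\rangle=1$, so that $\min S\le B\le\max S$. Apply Lemma 1 with $p=F$ and $q=F^\#$, for which $U=V^2$ with $V=Fe^{-m\Phi}$. Thus $|V|\le\sqrt{2m+1}$ in $\mathbb H$, and $|V(z)|\le C$ for $|z-j|\le1/2$. In particular, $|F(j)|\le C\lambda^{m/2}$.

For $|u|\le1/4$, Cauchy's estimate gives $|V(je^{ju})-V(j)|\le C|u|$. By (6) and (7), in this range

$$
\big|F(je^{ju})-F(j)e^{jmu/2-mu^2/(2\pi)}\big|\le C\lambda^{m/2}(|u|+mu^4)e^{-mu^2/(2\pi)}.
$$

The right-hand side has $L^2$ norm $O(\lambda^{m/2}m^{-3/4})$. For $1/4<|u|<\pi/2$, both terms on the left are $O(\lambda^{m/2}e^{-cm})$. The same argument for $F^\#$ covers the lower half-circle. Hence (10) and Parseval's identity give

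$$
\|\mathbf f-F(j)\boldsymbol\psi_+-F(-j)\boldsymbol\psi_-\|\le C\lambda^{m/2}m^{-3/4}.
$$

Now $|F(j)F(-j)|=|(FF^\#)(j)|\le2m+1$. The smaller coefficient therefore has modulus at most $\sqrt{2m+1}$, and its term can be absorbed in the error. This proves (11).

Equation (12) follows from (11), the bound $|F(\pm j)|\le C\lambda^{m/2}$, and $A(\boldsymbol\psi_\pm)\sim S(\pm\pi/2)/(2\sqrt m)$. ∎

The problem is now that of maximizing $|F(j)|^2/B(\mathbf f)$. The next lemma is a weighted form of the classical argument that tests a trigonometric polynomial against the sign of a cosine.

*Lemma 3:* For a continuous complex function $g$ on the circle, let $\varepsilon_m(g)$ be the least $\varepsilon\ge0$ such that

$$
|\langle Te^{jm\omega}g\rangle|\le\frac\pi4\langle|Tg|\rangle+\varepsilon\langle|T|\rangle
$$

for every real trigonometric polynomial $T$ of degree at most $m$. Then $\varepsilon_m(g)\le\|g\|_\infty$, $|\varepsilon_m(g)-\varepsilon_m(h)|\le2\|g-h\|_\infty$, and $\varepsilon_m(g)\to0$.

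*Proof:* The first two claims are immediate. The $N$th Fejér mean of $\operatorname{sign}\cos s$ has the form

$$
K_N(s)=\sum_{k\le N,\ k\text{ odd}}c_k\cos ks,\qquad |K_N|\le1,\qquad c_1=\frac4\pi\frac N{N+1}.
$$

Write $g=|g|e^{j\gamma}$. The functions $g_k=|g|e^{jk\gamma}$ are continuous, including at the zeros of $g$. Since $T$ is real, there is an $\alpha$ with $|\langle Te^{jm\omega}g\rangle|=\langle T|g|\cos(m\omega+\gamma+\alpha)\rangle$. Then

$$
\langle|Tg|\rangle\ge\langle T|g|K_N(m\omega+\gamma+\alpha)\rangle\ge c_1|\langle Te^{jm\omega}g\rangle|-\sum_{3\le k\le N}|c_k|\,|\langle Te^{jkm\omega}g_k\rangle|.
$$

For $k\ge3$, all frequencies of $Te^{jkm\omega}$ are at least $2m$. We may therefore subtract from $g_k$ any trigonometric polynomial of degree below $2m$. By the Weierstrass theorem, the sum is $o(1)\langle|T|\rangle$ for fixed $N$, uniformly in $T$. Hence $\limsup_m\varepsilon_m(g)\le(1/c_1-\pi/4)\|g\|_\infty$. Let $N\to\infty$. ∎

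On $(-1,1)$, introduce the probability measure $d\nu(t)=2\,dt/(\pi(1+t^2))$ and the Poisson kernels $\Pi_t(\omega)=(1-t^2)/(1-2t\cos\omega+t^2)$. The substitution $y=2t/(1+t^2)$ gives

$$
\sigma(\omega)\triangleq\int\Pi_t(\omega)\,d\nu(t)=\frac1\pi\int_{-1}^1\frac{dy}{1-y\cos\omega}=\frac1{\pi\cos\omega}\log\frac{1+\cos\omega}{1-\cos\omega}.
$$

The function $\sigma$ is even and positive, with $\langle\sigma\rangle=1$. It is continuous apart from logarithmic singularities at $0$ and $\pi$. If a polynomial $Q$ has no zeros in the open unit disc, the Poisson formula for $\log|Q|$ yields

$$
\int\log|Q|\,d\nu=\langle\sigma\log|Q|\rangle. \tag{13}
$$

*Lemma 4:* Let $\kappa=\frac\pi4\exp\langle\sigma\log(\sigma/W)\rangle$. Uniformly over polynomials $p,q$ of degree at most $m$,

$$
|p(j)q(-j)|\le(\kappa+o(1))\,\lambda^m\langle W|pq|\rangle. \tag{14}
$$

Moreover, there are nonzero $\mathbf f\in\mathbb C^{m+1}$ with $|F(j)|^2=(\kappa+o(1))\lambda^mB(\mathbf f)$.

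*Proof:* We treat the two claims in turn.

*1) Upper bound.* Put $H=pq$ and $H^\dagger(z)=z^{2m}H^\#(1/z)$. The measure $\tau_j$ is invariant under $t\mapsto1/t$, so (8) at $z=j$ reads

$$
\lambda^{-m}|p(j)q(-j)|\le\exp\int\log\sqrt{|HH^\dagger|}\,d\nu. \tag{15}
$$

Fix a polynomial $D$ that is divisible by $1-z^2$, has no zeros in the open disc, and satisfies $\sigma|D|\le W$ almost everywhere. By (13), Jensen's inequality and the arithmetic–geometric mean inequality,

$$
\lambda^{-m}|p(j)q(-j)|\,e^{\langle\sigma\log|D|\rangle}\le\int|D|\,\frac{|H|+|H^\dagger|}2\,d\nu. \tag{16}
$$

For a fixed $t$, choose $|\xi|=1$ so that $|\xi H(t)+\xi^*H^\dagger(t)|=|H(t)|+|H^\dagger(t)|$. On the circle,

$$
\tfrac12(\xi H+\xi^*H^\dagger)=e^{jm\omega}T,\qquad T=\Re\{\xi e^{-jm\omega}H\}.
$$

Here $T$ is real, has degree at most $m$, and satisfies $|T|\le|H|$. By the Poisson formula and Lemma 3, the integrand of (16) at $t$ equals

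$$
|\langle Te^{jm\omega}D\Pi_t\rangle|\le\frac\pi4\langle|HD|\Pi_t\rangle+\varepsilon_m(D\Pi_t)\langle|H|\rangle.
$$

Since $(1-t^2)|\sin\omega|+2t\cos\omega\le1+t^2$, we have $|\sin\omega|\,\Pi_t\le1$. Thus $\|D\Pi_t\|_\infty$ is bounded in $t$. By Lemma 3, the functions $t\mapsto\varepsilon_m(D\Pi_t)$ are continuous, are uniformly bounded, and tend to zero pointwise. Dominated convergence bounds the right-hand side of (16) by

$$
\frac\pi4\langle\sigma|DH|\rangle+o(1)\langle|H|\rangle\le\Big(\frac\pi4+o(1)\Big)\langle W|H|\rangle.
$$

It remains to choose $D$. For $M>1$, the function $w_M=\min\{M,W/(2\sigma|\sin\omega|)\}$ is positive and continuous. The Weierstrass and Fejér–Riesz theorems give a polynomial $D_0$, without zeros in the closed disc, such that $(1-1/M)w_M\le|D_0|\le w_M$ on the circle. Then $D=(1-z^2)D_0$ is admissible. As $M\to\infty$, monotone convergence gives $\langle\sigma\log|D|\rangle\to\langle\sigma\log(W/\sigma)\rangle$, which proves (14).

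*2) Attainment.* We use polynomials of Bernstein–Szegő type [14, Sec. 2.6]. Fix a real polynomial $Q$ with $Q(0)>0$ and no zeros in the closed disc. On the circle, $Q=|Q|e^{-j\gamma}$, where $\gamma$ is smooth and periodic, with $\gamma(0)=\gamma(\pi)=0$. For $m>\deg Q$, let

$$
H(z)=Q(z)+z^{2m}Q(1/z),\qquad H(e^{j\omega})=2e^{jm\omega}|Q|\cos(m\omega+\gamma).
$$

The cosine vanishes at $m$ distinct points $\theta_k\in(0,\pi)$, so the numbers $e^{\pm j\theta_k}$ are all the zeros of $H$. Consequently,

$$
F(z)=\sqrt{Q(0)}\prod_{k=1}^m(z-e^{-j\theta_k}) \tag{17}
$$

has no zeros in $\mathbb H$ and satisfies $FF^\#=H=H^\dagger$. Equality holds in (15) for $p=F$, $q=F^\#$, and (13) gives

$$
\lambda^{-m}|F(j)|^2=\exp\langle\sigma\log|H|\rangle.
$$

For periodic $h,w\in L^2$, we have $\langle w\,h(m\omega+\gamma)\rangle\to\langle w\rangle\langle h\rangle$. When $h$ is a trigonometric polynomial, this is the Riemann–Lebesgue lemma. The general case follows by density, since a change of variable gives $\langle|h(m\omega+\gamma)|^2\rangle\le2\langle|h|^2\rangle$ once $m\ge2\|\gamma'\|_\infty$.

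The means of $\log|2\cos|$ and $|2\cos|$ are $0$ and $4/\pi$. Hence

$$
\frac{|F(j)|^2}{\lambda^mB(\mathbf f)}\longrightarrow\frac\pi4\,\frac{\exp\langle\sigma\log|Q|\rangle}{\langle W|Q|\rangle}.
$$

By the Weierstrass and Fejér–Riesz theorems, $Q$ can be chosen with $|Q|$ uniformly close to the even function $\min(\sigma,M)/W$. For large $M$, the limit is then arbitrarily close to $\kappa$. A diagonal choice of $Q$ completes the proof. ∎

*Theorem 2:* As $m=L-1\to\infty$,

$$
\boxed{\;\beta_L\sim\frac8\pi\,\frac{\exp\langle\sigma\log(S/\sigma)\rangle}{\max\{S(\pi/2),S(-\pi/2)\}}\,\sqrt m\;e^{-4Gm/\pi}\;} \tag{18}
$$

and $2-\max_{\mathbf x}\Gamma(\mathbf x)\sim2\beta_L$.

*Proof:* Let $S_0=\max\{S(\pi/2),S(-\pi/2)\}$. Applying (14) to the pairs $(F,F^\#)$ and $(F^\#,F)$ gives $|F(\pm j)|^2\le(\kappa+o(1))\lambda^mB(\mathbf f)$. By (12),

$$
\frac{A(\mathbf f)}{B(\mathbf f)}\le(1+o(1))\frac{S_0\kappa\lambda^m}{2\sqrt m},
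$$

uniformly in $\mathbf f$. The filters (17) satisfy $|F(j)|>|F(-j)|$, so they attain this bound if $S_0=S(\pi/2)$. Otherwise their conjugates do, since conjugation preserves $B$ and exchanges $|F(j)|$ with $|F(-j)|$.

Since $\sigma$ is even, $\langle\sigma\log W\rangle=\langle\sigma\log S\rangle$, which gives (18). The last claim follows from (4). ∎

*Remark 3:* Asymptotically, each additional tap divides the shortfall by $\lambda\approx3.21$, whatever the colour of the noise. The proof is constructive: asymptotically optimal templates are $\mathbf R\mathbf f$, with $\mathbf f$ given by (17) or its conjugate.

## IV. Numerical Examples

In white noise, $\langle\sigma\log\sigma\rangle\approx0.1054$, so the right-hand side of (18) is approximately $2.292\sqrt m\,\lambda^{-m}$. The table lists three short templates, with the bound $\Gamma\ge2/(1+B/A)$ obtained by taking $\mathbf f=\mathbf x$ in (3). The values of $B$ follow by elementary integration of the third column.

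| $L$ | $\mathbf x^T$ | $\lvert X\check X\rvert$ | $B/A$ | Formula (18) | $\Gamma(\mathbf x)\ge$ |
|---|---|---|---|---|---|
| 2 | $[1,\,-j]$ | $2\lvert\cos\omega\rvert$ | 0.637 | 0.714 | 1.22 |
| 3 | $[1,\,-1.7j,\,-1]$ | $\lvert2.89-4\sin^2\omega\rvert$ | 0.287 | 0.315 | 1.55 |
| 4 | $[1,\,-2.3j,\,-2.3,\,j]$ | $2\lvert\cos\omega\rvert\,\lvert1.69-4\sin^2\omega\rvert$ | 0.112 | 0.120 | 1.79 |

Four taps already secure more than 2.5 dB against every stationary impropriety. By contrast, the two nominal patterns in the classification experiment of [2], namely $[-0.5-j,\,1-j,\,-0.5-j]$ and $[1+j,\,1+j,\,1+j]$, are symmetric. They gain 3 dB in proper noise, but by Corollary 1 their guaranteed gain in white noise is 0 dB.

## V. Interpretation of Kernels in Complex-Valued CNNs

By (2), the quotient $B(\mathbf f)/A(\mathbf f)$ is the largest possible degree of impropriety, $|E[(\mathbf f^H\mathbf v)^2]|/E[|\mathbf f^H\mathbf v|^2]$, of the noise at the output of a convolutional channel. Theorem 2 thus also measures how nearly proper a kernel of length $L$ can force its output noise to be. We now show that coming close to this limit determines the shape of the kernel. Angles below are between complex lines.

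*Theorem 3:* Fix $K\ge1$. Suppose that $\Gamma(\mathbf x)\ge2/(1+K\beta_L)$, and let $\mathbf f$ be a minimax filter for $\mathbf x$. Then, for one of the atoms (9),

$$
\sin\angle(\mathbf f,\boldsymbol\psi_\pm)=O(m^{-1/2}),\qquad \sin\angle(\mathbf x,\boldsymbol\psi_\pm)=o(1),
$$

uniformly over such templates. If $S$ is Lipschitz, the second quantity is also $O(m^{-1/2})$.

*Proof:* Put $\eta=|\mathbf f^H\mathbf x|^2/(A(\mathbf f)\,\mathrm{SNR}_{\rm SL})\le1$. By (3), $\Gamma=2\eta/(1+B/A)$. The hypothesis therefore gives

$$
B/A\le K\beta_L,\qquad 1-\eta\le K\beta_L.
$$

Normalize $\|\mathbf f\|=1$. Then $B=O(\sqrt m\,\lambda^{-m})$ by Theorem 2, and (11) gives $\|\mathbf f-F(\pm j)\boldsymbol\psi_\pm\|^2=O(1/m)$. This is the first claim.

Next, $\eta$ is the squared cosine of the angle between $\mathbf x$ and $\mathbf R\mathbf f$ in the inner product defined by $\mathbf R^{-1}$. The eigenvalues of $\mathbf R$ lie in $[\min S,\max S]$, so $\sin\angle(\mathbf x,\mathbf R\mathbf f)=O(\sqrt{\beta_L})$.

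Finally, by Bessel's inequality and (10),

$$
\|\mathbf R\boldsymbol\psi_\pm-S(\pm\pi/2)\boldsymbol\psi_\pm\|^2\le\big\langle(S-S(\pm\pi/2))^2|\Psi_\pm|^2\big\rangle=o(1)\|\boldsymbol\psi_\pm\|^2,
$$

where $o(1)$ becomes $O(1/m)$ for Lipschitz $S$. Combining the three estimates proves the claims about $\mathbf x$. ∎

*Remark 4:* No localization in time or frequency was requested. The Gaussian envelope, its width and the carrier at a quarter of the sampling rate all follow from robustness to impropriety. Theorem 3 gives a necessary shape only, and it does not assert that training finds such kernels.

For images and volumes, consider kernels of size $L_1\times\dots\times L_d$ in a white stationary noise field. Condition (2), Theorem 1 and its proof carry over with $\omega\in[-\pi,\pi]^d$. The best guaranteed ratio is therefore $2/(1+\beta_{L_1,\dots,L_d})$, where

$$
\beta_{L_1,\dots,L_d}=\min_{F\ne0}\frac{\langle|F\check F|\rangle}{\langle|F|^2\rangle},
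$$

and $F$ has degree less than $L_i$ in its $i$th variable. From now on $S=1$ and $\|p\|^2=\langle|p|^2\rangle$. To pass from one dimension to several, we need the sharp inequality for two unrelated polynomials.

*Lemma 5:* Let $\Lambda_L$ be the least constant such that $\|p\|\,\|q\|\le\Lambda_L\langle|pq|\rangle$ for all polynomials $p,q$ of degree at most $m$. Then $\Lambda_L\sim1/\beta_L$.

*Proof:* The choice $q=p^\#$ gives $\Lambda_L\ge1/\beta_L$. For the converse, normalize $\langle|pq|\rangle=1$ and put $\delta_m=(2m+1)\lambda^me^{-m/(16\pi)}$. Lemma 1, Cauchy's estimate for $U$, (7) and (14) give $|p(je^{ju})q(-je^{-ju})|\le h_m(u)$, where

$$
h_m(u)=\begin{cases}\lambda^me^{-mu^2/\pi}\,(\kappa+o(1)+C|u|),&|u|\le1/4,\\ \delta_m,&1/4<|u|\le\pi/2,\end{cases}
$$

does not depend on $p,q$. Extend $h_m$ with period $\pi$. Applying the bound to $p(e^{js}z)$ and $q(e^{js}z)$, for every real $s$, shows that

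$$
|p(e^{ja})q(e^{-jb})|\le h_m\Big(\frac{a+b-\pi}2\Big)\qquad\text{for all }a,b\in\mathbb R. \tag{19}
$$

If $\|p\|_\infty\|q\|_\infty\le\delta_m$, we are done, since $\delta_m=o(1/\beta_L)$. Otherwise, by (19), maximizers $a_0$ of $|p(e^{ja})|$ and $b_0$ of $|q(e^{-jb})|$ can be chosen with $|a_0+b_0-\pi|\le1/2$. Put $I=[a_0-1,a_0+1]$ and $J=[b_0-1,b_0+1]$.

For $1<|a-a_0|\le\pi$, inequality (19) with $b=b_0$ gives $|p(e^{ja})|\,\|q\|_\infty\le\delta_m$. The same holds with $p$ and $q$ exchanged. Hence the left-hand side of (19) is at most $\delta_m$ outside $I\times J$, modulo $2\pi$.

On $I\times J$, the argument of $h_m$ has modulus at most $5/4<\pi/2$. The Prékopa–Leindler inequality [15] states that nonnegative integrable functions with $\sqrt{f(a)g(b)}\le h((a+b)/2)$ for all $a,b$ satisfy $\int f\int g\le(\int h)^2$. Apply it to $|p(e^{ja})|^2$ on $I$, to $|q(e^{-jb})|^2$ on $J$, and to $h_m(\theta-\pi/2)$ on $(0,\pi)$, each extended by zero. We obtain

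$$
\|p\|^2\|q\|^2\le\Big(\frac1{2\pi}\int_{-\pi/2}^{\pi/2}h_m\,du\Big)^2+\delta_m^2=(1+o(1))\Big(\frac{\kappa\lambda^m}{2\sqrt m}\Big)^2.
$$

By Theorem 2, the right-hand side is $(1+o(1))\beta_L^{-2}$. ∎

*Theorem 4:* In white noise, for fixed $d$ and $\min_iL_i\to\infty$,

$$
\beta_{L_1,\dots,L_d}\sim\beta_{L_1}\cdots\beta_{L_d}.
$$

Hence separable kernels attain the least shortfall from the factor two, up to a factor $1+o(1)$.

*Proof:* A product of one-dimensional minimizers gives $\beta_{L_1,\dots,L_d}\le\prod_i\beta_{L_i}$. For the converse, we show by induction on $d$ that

$$
\|p\|\,\|q\|\le\Lambda_{L_1}\cdots\Lambda_{L_d}\langle|pq|\rangle \tag{20}
$$

for polynomials with the stated partial degrees. Write $p=p(z,w)$, where $w$ collects the last $d-1$ variables, and let subscripts indicate the variables being averaged. The definition of $\Lambda_{L_1}$ and Minkowski's integral inequality give

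$$
\begin{aligned}
\|p\|\,\|q\|&=\big\langle\|p(\cdot,w)\|^2\,\|q(\cdot,w')\|^2\big\rangle_{w,w'}^{1/2}\\
&\le\Lambda_{L_1}\big\langle\langle|p(z,w)q(z,w')|\rangle_z^2\big\rangle_{w,w'}^{1/2}\\
&\le\Lambda_{L_1}\big\langle\|p(z,\cdot)\|\,\|q(z,\cdot)\|\big\rangle_z.
\end{aligned}
$$

The induction hypothesis, applied for each $z$, proves (20). Now take $p=F$ and $q=F^\#$, and use Lemma 5. ∎

## VI. Conclusion

We have determined the part of the WLMF advantage that no stationary impropriety can remove. It is governed by the asymmetry of the template's spectrum relative to the noise. For long filters in white noise, the guaranteed SNR ratio is one for real or symmetric templates and tends to $3/2$ for random templates. The best finite templates approach the factor two at the rate $\sqrt m\,e^{-4Gm/\pi}$, whose leading constant has been found for every continuous positive power spectrum and, in white noise, in every dimension. In one dimension these templates are asymptotically Gabor atoms, which gives this familiar kernel shape a minimax interpretation in terms of matched filtering.
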